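# A short proof of quantum-accelerated `alldifferent` filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Booth, O'Gorman, Marshall, Hadfield and Rieffel showed that a bounded-error quantum algorithm with quantum random access memory (QRAM) can make the `alldifferent` constraint domain consistent in time $\tilde O(\sqrt{|X||V||E|})$. Here $|X|$ counts variables, $|V|$ counts distinct values, and $|E|$ is the total size of the domains. Their argument rests on a quantum algorithm that finds a maximum matching through phases of shortest augmenting paths. We give a short direct proof in the same model. The matching is found by one five-line recursive procedure, and one counting inequality bounds the number of rounds. The only quantum operation is Grover search for one item in a list no longer than the average domain size, rounded up. The running time is $\tilde O(|E|+|X|\sqrt{|E|})$. This implies the original bound, since instances with $|X|>|V|$ can be rejected immediately.

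## 1 Introduction

A constraint programming solver alternates between branching and filtering. Filtering deletes values that cannot appear in any solution of a given constraint. For `alldifferent`, the expensive part is to find a maximum matching between variables and values.

The main result of Booth et al. [1] is a bounded-error quantum algorithm for this filtering problem, with running time $\tilde O(\sqrt{|X||V||E|})$. (The notation $\tilde O$ hides polylogarithmic factors.) They take the matching subroutine from Dörn [2] and count its phases as Hopcroft and Karp do [3]. Most of the proof therefore lies in those papers.

Here we prove the result without assuming any theorem about matchings. The only results we use are Grover search and the linear-time computation of strongly connected components. The contributions are as follows.

i. We show that a depth-first search that prefers the least-visited value, run in rounds under a rising cap on the visit counts, finds a maximum bipartite matching in $2\lceil\sqrt{|X|}\rceil$ rounds. Steering a search by visit counts is an idea of Bosek, Leniowski, Sankowski and Zych [4]. With the rising cap, the analysis reduces to one pigeonhole inequality, applied twice.

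ii. We implement the entire run with $O(|X|^{3/2})$ Grover searches, each on at most $\lceil |E|/|X|\rceil$ items. The cost is bounded by multiplying the number of searches by the cost of one.

iii. Adding Régin's classical pruning step [5], we obtain filtering in time $O((|E|+|X|\sqrt{|E|})\log^2 n)$ with inverse-polynomial error, where $n=|X|+|V|$. This holds in the QRAM model of [1] and recovers their bound, including its logarithmic factors.

Section 2 defines the problem, Section 3 compares the proof with earlier ones, and Section 4 specifies the model. Section 5 contains the whole proof, and Section 6 concludes.

## 2 Constraint programming background

Each variable $x\in X$ has a finite domain $D_x$. We assume that domains are nonempty, since otherwise there is no solution. The *variable-value graph* is bipartite, with sides $X$ and $V=\bigcup_x D_x$ and edges $E=\{(x,v):v\in D_x\}$. Thus
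$$\max(|X|,|V|)\le |E|\le |X||V|.$$

**Definition 2.1** (`alldifferent` constraint). A *solution* gives each variable a value from its domain and uses no value twice. Equivalently, it is a matching that covers $X$.

**Definition 2.2** (Domain consistency). An edge $(x,v)$ is *supported* if some solution gives $v$ to $x$. The constraint is *domain consistent* if every edge is supported.

The *filtering problem* is to return False if there is no solution, and otherwise to delete exactly the unsupported edges. These deletions destroy no solution, so the result is domain consistent.

**Example 2.1.** Let $D_{x_1}=\{v_1,v_2\}$, $D_{x_2}=\{v_1\}$ and $D_{x_3}=\{v_2,v_3,v_4\}$. Every solution has $x_2=v_1$ and hence $x_1=v_2$. Filtering deletes $(x_1,v_1)$ and $(x_3,v_2)$.

Given a matching $M$, the *owner* of a value is the variable matched to it. A value with no owner is *free*.

## 3 Related work

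The simplest earlier proof we know of a quantum time bound $\tilde O(n\sqrt{|E|})$ for bipartite matching is that of Ambainis and Špalek [6]. Each phase builds a layered graph by quantum breadth-first search. A quantum depth-first search then extracts a maximal set of disjoint shortest augmenting paths. The search costs depend on the degrees and on the numbers of items found, and are summed by Cauchy–Schwarz. The number of phases comes from two results quoted from [3]: each phase increases the length of a shortest augmenting path, and a matching that is $k$ edges short of maximum has $k$ disjoint augmenting paths. Furrow [7] and Beigi, Taghavi and Tajdini [8] also build on Hopcroft–Karp, while Dörn [2] treats general graphs. Our proof needs no layered graph, no second traversal, neither of the two quoted results, and no bound for finding several marked items.

A second line of work uses ascending auctions [9, 10], from which we take the language of prices and the invariant that an owner holds a nearly cheapest value. Nisan [11] presents an exact algorithm with $O(n^{3/2})$ cheapest-neighbor queries. It consists of an auction followed by a separate stage of breadth-first augmentations. Beniamini [12] observes that such a query can be simulated with $\tilde O(\sqrt n)$ quantum queries. Together these give $\tilde O(n^2)$ queries, without the dependence on $|E|$ needed here.

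The closest algorithm to ours is that of Bosek et al. [4], who use visit counts, called ranks, to maintain a maximum matching online in total time $O(\sqrt n\,|E|)$. We regard our procedure Try as a form of their search and claim no novelty for it. What we add is the offline schedule of capped rounds, its short analysis, and the quantum implementation.

Several smaller ingredients are also known. Summing over level cuts is familiar from unit-capacity flows [13], and our cursor is the current-edge pointer of push-relabel algorithms [14]. Using quantum search to skip unproductive parts of a scan is the principle behind the bounds of Lin and Lin [15]. The pruning criterion is Régin's [5], in a form with one auxiliary vertex (compare [16]), and we prove it for completeness.

Much more involved classical algorithms find maximum bipartite matchings in time $\tilde O(|E|+n^{3/2})$ [17] and $|E|^{1+o(1)}$ [18], and we claim no speedup over them. The quantum bound $\tilde O(n^{3/2})$ of Blikstad et al. [19] counts queries only.

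## 4 Quantum resources and data access

We use the list model of [1, Section 4]. Values are numbered $1,\dots,|V|$, and each domain is an array of known length. Arrays of $O(\log n)$-bit words may be stored in QRAM. Reading an entry in superposition takes time $O(\log n)$, as does writing an entry classically. We also charge $O(\log n)$ for each classical word operation. The contents of our QRAM are always classical and change only between searches.

We use one quantum subroutine.

**Quantum search** [20, 21]. *Suppose we have quantum access to a predicate on a list of at most $b$ items, and let $0<\varepsilon\le 1/2$. There is an algorithm that returns either an item satisfying the predicate or "none". If such an item exists, it returns "none" with probability at most $\varepsilon$. On every run it uses $O(\sqrt b\log(1/\varepsilon))$ evaluations of the predicate and $O(\log 2b)$ other gates per evaluation.*

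This is the standard search for an unknown number of marked items, stopped after $O(\sqrt b)$ steps and repeated $O(\log(1/\varepsilon))$ times, with each candidate checked.

## 5 Quantum-accelerated `alldifferent` filtering

**Theorem.** *Fix a constant $c\ge2$. In the model of Section 4, the filtering problem can be solved with error probability at most $n^{-c}$ in worst-case time*
$$O\big((|E|+|X|\sqrt{|E|})\log^2 n\big).$$
*The running time is also $O(\sqrt{|X||V||E|}\,\log^2 n)$.*

The outer algorithm is Régin's.

**Algorithm 1:** `alldifferent` filtering

```
1  if |X| > |V|: return False
2  M ← FindMaximumMatching()
3  if |M| < |X|: return False
4  return RemoveEdges(M)
```

### 5.1 Subroutine: Finding a maximum matching

Each value $v$ has an integer *price* $p(v)$, which counts how often it has been selected. Let $T=2\lceil\sqrt{|X|}\rceil$. In Algorithm 2, ties are broken arbitrarily, and a variable that moves releases its former value, if it had one.

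**Algorithm 2:** FindMaximumMatching

```
1  M ← ∅;  p(v) ← 0 for all v ∈ V
2  for round t = 1, …, T:
3      for each unmatched variable x: Try(x, t)
4  return M

   Try(x, cap):
5      while a cheapest value v of D_x has p(v) < cap:
6          p(v) ← p(v) + 1
7          if v is free, or else Try(owner(v), p(v)) succeeds:
8              move x to v; return success
9      return failure
```

Caps never increase down the recursion. Hence a call, together with its subcalls, selects only values priced below its cap and raises no price above that cap. In particular, every call terminates, and all prices are at most $t$ during round $t$. It also follows that $v$ is not selected again during the subcall in line 7, so no variable is on the recursion stack twice.

When a free value is selected, all calls on the stack succeed in turn. The deepest variable takes the free value, and each of the others takes the value just released. So a successful call in line 3 enlarges $M$ by one edge and keeps every matched vertex matched. A failed call leaves $M$ unchanged.

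**Example 5.1.** Run the algorithm on Example 2.1, breaking ties by index. In round 1, $x_1$ takes $v_1$, $x_2$ fails, and $x_3$ takes $v_2$. In round 2, $x_2$ raises $p(v_1)$ to 2, then $x_1$ raises $p(v_2)$ to 2, and then $x_3$ selects the free value $v_3$. The three calls succeed, leaving $x_1=v_2$, $x_2=v_1$ and $x_3=v_3$.

**Prices.** Write $\mu(x)=\min_{v\in D_x}p(v)$. This quantity never decreases, and a call to Try on $x$ fails only when $\mu(x)$ is at least the cap.

**Lemma 1.** *At the end of a round, every value $v$ with $p(v)\ge1$ has an owner $y$, and $\mu(y)\ge p(v)-1$. If $p(v)$ was last raised in a round with no successful call, then $\mu(y)\ge p(v)$.*

*Proof.* Consider the last raise of $p(v)$, made by a variable $x$. If the test in line 7 then held, $x$ moved to $v$. In this case $\mu(x)\ge p(v)-1$, because $v$ was cheapest in $D_x$ before the raise. Otherwise $v$ stayed with an owner $y$ whose call with cap $p(v)$ failed, so $\mu(y)\ge p(v)$. In a round with no successful call, only the second case occurs.

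The owner of $v$ has not moved since then, because that would require another raise of $p(v)$. As $\mu$ never decreases, the inequalities still hold. ∎

**Rounds.** Let $\nu$ be the size of a maximum matching, and call $\Delta=\nu-|M|$ the *deficit*. Suppose a set $U\subseteq V$ contains the domains of all unmatched variables and of $k$ matched variables. Any matching covers at most $|U|$ of these variables, and there are only $|M|-k$ other variables. Hence $\nu\le |U|+|M|-k$, that is,
$$\Delta\le |U|-k. \tag{1}$$

**Lemma 2.** *At the end of round $t$, we have $\Delta\le |X|/t$. If that round had no successful call, then $\Delta=0$.*

*Proof.* Let $V_s=\{v:p(v)\ge s\}$, and take $1\le s\le t$. Every variable that is still unmatched has failed with cap $t$, so its domain lies in $V_s$. By Lemma 1, so do the domains of the $|V_{s+1}|$ owners of values in $V_{s+1}$. Thus (1) gives $\Delta\le|V_s|-|V_{s+1}|$. Summing over $s=1,\dots,t$ yields
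$$t\Delta\le |V_1|\le|M|\le|X|.$$

Now suppose round $t$ had no successful call. All prices were below $t$ before this round, so every value in $V_t$ was last raised during it. By Lemma 1, the domains of the $|V_t|$ owners of these values lie in $V_t$. Thus (1) gives $\Delta\le|V_t|-|V_t|=0$. ∎

After $\lceil\sqrt{|X|}\rceil$ rounds, the deficit is at most $\sqrt{|X|}$. Every further round reduces it until it is zero. Algorithm 2 therefore returns a maximum matching.

### 5.2 Subroutine: Finding a cheapest value

It remains to implement line 5. Let $b=\lceil|E|/|X|\rceil\le 2|E|/|X|$. Cut each array $D_x$ into $\lceil|D_x|/b\rceil$ nonempty blocks of at most $b$ consecutive entries. There are at most $|X|+|E|/b\le2|X|$ blocks in total.

Each variable $x$ keeps a level $\ell(x)$, initially 0, and a cursor, initially at its first block. Both persist throughout the run.

**Algorithm 3:** Cheapest($x$)

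```
1  loop:
2      search the block at x's cursor for a value v with p(v) ≤ ℓ(x)
3      if one is found: return v
4      if this block is not x's last: advance the cursor
5      else: reset the cursor to x's first block;  ℓ(x) ← ℓ(x) + 1
```

**Lemma 3.** *If no block search errs, then Algorithm 3 always returns a cheapest value of $D_x$, and Algorithm 2 makes at most $5|X|T$ block searches in total.*

*Proof.* Since prices never fall, the following invariant is preserved: all prices in $D_x$ are at least $\ell(x)$, and those in blocks before the cursor exceed $\ell(x)$. A returned value therefore has price $\ell(x)$ and is cheapest.

A block is searched unsuccessfully at most once at each level. This can happen only at levels $0,\dots,T-1$, because no price exceeds $T$. So there are at most $2|X|T$ unsuccessful searches.

Each successful search completes one test in line 5 of Algorithm 2, and that test either leads to a raise or ends a call. By Lemma 1, at most $|X|$ values have a positive final price, so there are at most $|X|T$ raises. There are at most $|X|T$ top-level calls and at most one recursive call per raise. So there are at most $3|X|T$ successful searches. ∎

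Scanning each block classically would give the Hopcroft–Karp bound $O(|E|\sqrt{|X|})$. We use quantum search instead.

### 5.3 Subroutine: Removing edges

Suppose that $M$ covers $X$. Let $o(v)$ be the owner of $v$, or a new vertex $\bot$ if $v$ is free. Form a directed multigraph $H$ on $X\cup\{\bot\}$ with the following arcs:

- an arc $x\to o(v)$, labeled $v$, for each $(x,v)\in E$;
- an arc $\bot\to x$ for each $x\in X$.

**Lemma 4** (Régin's criterion). *An edge $(x,v)$ is supported if and only if $x$ and $o(v)$ lie in the same strongly connected component of $H$.*

*Proof.* Since $x\to o(v)$ is an arc, the condition says that $x$ is reachable from $o(v)$.

Let $S$ be a solution with $S(x)=v$. Starting at $x$, follow the arcs $y\to o(S(y))$. The first step goes to $o(v)$. No variable is the head of two of these arcs, because $S$ and $M$ are matchings. Hence the walk either returns to $x$ or arrives at $\bot$, which has an arc to $x$.

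Conversely, suppose $x$ is reachable from $o(v)$. Then the arc from $x$ labeled $v$ lies on a simple cycle, possibly a loop. Follow this cycle from $x$ until it arrives at $\bot$ or returns to $x$, and reassign the tail of each traversed arc to that arc's label. The labels are distinct, because the heads are distinct. Each label is either free or the former value of a reassigned variable. The result is a solution that gives $v$ to $x$. ∎

The strongly connected components of a directed graph can be computed with a number of word operations linear in its numbers of vertices and arcs [22]. RemoveEdges builds $H$, computes its components, and deletes the edges that fail the test in Lemma 4. As $H$ has $|E|+|X|$ arcs, this takes $O(|E|)$ classical word operations.

### 5.4 Analysis

*Proof of the Theorem.* Store the domains and prices in QRAM. The predicate in Algorithm 3 reads a domain entry, reads its price, and makes one comparison. It can therefore be evaluated reversibly in time $O(\log n)$. Put $K=5|X|T$, and perform every block search by quantum search with $\varepsilon=n^{-c}/K$. If more than $K$ searches are requested, stop and return False.

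By a union bound, with probability at least $1-n^{-c}$ no search errs. In that event the limit is not exceeded, by Lemma 3, and the output is correct, by Lemmas 2–4.

On every run, the searches take total time
$$O\big(K\sqrt b\,\log^2 n\big)=O\Big(|X|^{3/2}\sqrt{|E|/|X|}\,\log^2n\Big)=O\big(|X|\sqrt{|E|}\,\log^2 n\big).$$
The remaining work consists of initialization, bookkeeping, price updates and edge removal. It takes $O(|E|+K)$ word operations and QRAM writes. Since $K=O(|X|\sqrt{|E|})$, the first bound follows.

If $|X|>|V|$, Algorithm 1 stops at its first line. Otherwise $|X|\le|V|$ and $|E|\le|X||V|$ give
$$|E|+|X|\sqrt{|E|}\le2\sqrt{|X||V||E|},$$
which proves the second bound. ∎

## 6 Conclusions

The quantum bound for `alldifferent` filtering follows from a price invariant, a pigeonhole inequality and a count of block searches, together with Régin's criterion. The matching subroutine does not assume that $X$ can be covered. It therefore applies to any bipartite graph once isolated vertices are removed, and can also supply the bipartite matchings needed for the other global constraints discussed in [1].

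We have not treated matching in non-bipartite graphs, or the separate results of [1] on quantum edge removal and backtracking search. The filtering theorem requires none of them.
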